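# Causal PEIRA: Learning with a Stop-Gradient What No Fixed-Horizon Latent Objective Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetrized pairs of views, the explicit PEIRA objective recovers the same subspaces as stop-gradient self-distillation. We show that this fails for world models, whichever latent objective is chosen. Consider a Gaussian factor observed among Gaussian distractors, and any objective computed from latent clips of a given length. We prove a dichotomy. Either a lag-weighted PEIRA recovers the factor exactly, or every objective loses it, for every deep encoder whose first layer is narrow compared with the distractor. For one-step objectives the boundary is the numerical abscissa of the distractor's transition matrix. For scrolling white noise we locate it at every horizon. We then introduce causal PEIRA, a one-step stop-gradient rule whose boundary is the spectral abscissa, which is strictly smaller for almost every transition matrix. With nonparametric encoders, it recovers the dominant invariant subspace of a transfer operator that need not be normal or compact, and it does not collapse.

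## 1 Introduction

Joint-embedding predictive architectures (JEPAs) are trained in one of two ways. *Self-distillation* methods detach the prediction target with a stop-gradient or a moving average (Grill et al., 2020; Chen and He, 2021). *Objective-based* methods minimize a loss that includes a term against collapse (Bardes et al., 2022; Balestriero and LeCun, 2025). The second family is easier to monitor and to analyze, so it is natural to ask whether the first is needed at all.

Arbel, Terver and Ponce (2026) give strong evidence that it is not. For a symmetrized two-view problem, they prove that self-distillation converges to nonlinear canonical correlation subspaces and can collapse. They then construct an objective, PEIRA, that recovers the same subspaces and has no stable collapse. They name world models as a next application. There the two views are the present and the future, and these cannot be exchanged.

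We show that in this setting the stop-gradient learns things that no latent objective of a given horizon can. An objective sees a distractor only through the statistics of features computed from it. If the distractor is irreversible, a linear filter of it can look exactly like a persistent factor for the length of a clip. A stop-gradient rule applies the transition operator again and again, and this removes the imitation. The paper has three main results.

1. We determine when *some* latent objective can learn a Gaussian factor. If the factor's autocorrelations lie in an explicit convex set, every objective loses it **(Theorem 4.1)**. Otherwise PEIRA with suitable lag weights recovers it **(Theorem 4.2)**.

2. We compute the resulting threshold for all linear Markov distractors at horizon one, and for scrolling noise at every horizon **(Proposition 4.3)**.

3. We introduce causal PEIRA and prove global recovery without collapse for irreversible dynamics **(Theorem 5.1)**. From single transitions, it succeeds in worlds where every objective of a prescribed horizon fails, under the same weight decay and training noise **(Corollary 5.3)**.

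## 2 Related work

**Self-distillation and objectives.** Ponce et al. (2025) prove that stop-gradient vector fields are generically not gradients. That leaves room for a different objective with the same stable solutions, and PEIRA comes close to being one. Ni et al. (2024) show that, for the squared prediction loss, detached targets admit exact latent models as stationary points while online targets need not. Ren et al. (2026) compare the two for linear encoders, and observe that stop-gradient models keep some factors that their objective drops. These results concern particular losses, whereas ours covers all latent objectives.

**Feature selection in JEPAs.** Klindt et al. (2026) prove that LeJEPA identifies certain Gaussian worlds, and Levy et al. (2026) describe selection through predictive information. Sobal et al. (2022) and Chen (2026) give failures of specific objectives, the latter at every global optimum. Their distractors are *more* persistent than the useful factor. Ours are less persistent and may have finite memory.

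**Spectral analyses of latent prediction.** The main guarantees of Tang et al. (2023) and Khetarpal et al. (2024) assume symmetric transitions or add a backward model. Le Lan et al. (2023) and Voelcker et al. (2024) relate bootstrapped targets to invariant subspaces and fixed targets to singular subspaces. The gap between spectrum and numerical range is classical (Trefethen and Embree, 2005). Causal PEIRA is a relative of Oja's flow, and its analysis adapts the linearization used for that flow (Yan et al., 1994; see Tsuzuki and Ohki, 2025, for non-symmetric matrices).

## 3 From PEIRA to arbitrary latent objectives

**Worlds.** The input at time $t$ is
$$x_t=(\kappa s_t,\;n_t^1,\dots,n_t^D,\;o_t),\qquad 0<\kappa\le 1 .$$
It consists of the following mutually independent stationary processes.

- The *factor* $s_t\in\mathbb R$ is centered Gaussian, with $\mathbb E[s_js_0]=\rho_j$ and $\rho_0=1$.
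- The *distractor rows* $n^i_t\in\mathbb R^L$ are centered Gaussian, with $\mathbb E[n^i_j(n^i_0)^\top]=C_j$ and $C_0=I$.
- The *remainder* $o_t$ is arbitrary. It may contain other factors, actions and rewards.

When $\kappa=1$, the factor and the distractor coordinates have equal variance. The world is *Markov* if $\rho_j=\rho^j$ with $0<\rho<1$, and $C_j=G^j$ for a matrix with $\|G\|_{op}\le1$. A basic example is the *scrolling strip* $n^i_t=(\xi^i_t,\dots,\xi^i_{t-L+1})$, where the $\xi^i_t$ are i.i.d. standard normal. Here $G$ is the nilpotent shift, and the distractor is entirely renewed after $L$ steps.

**Encoders.** An encoder has the form
$$U_\theta(x_t)=f_\varphi(h_t,o_t),\qquad h_t=\kappa s_t\,u+\sum_{i=1}^DV_in^i_t\in\mathbb R^w,$$
with $u\in\mathbb R^w$, $V_i\in\mathbb R^{w\times L}$, $\varphi\in\mathbb R^q$ and $\theta=(u,V,\varphi)$. The map $f_\varphi$ is arbitrary, so this covers every network with a dense first layer of width $w$. Several encoders can be stacked into one. The parameters of predictors and projectors are part of $\varphi$.

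We call $\theta$ *blind* if $u=0$, and define its *score* by
$$\mathrm{Sc}(\theta)=\mathrm{Var}\big(\mathbb E[s_0\mid h_0]\big)\in[0,1].$$
Every decoder of $s_0$ from $U_\theta(x_0)$, linear or not, has mean squared error at least $1-\mathrm{Sc}(\theta)$.

**Definition 3.1 (Latent objective).** A *latent objective of horizon $H$* is a measurable function
$$\mathcal E(\theta)=J\big(\mathrm{Law}\,(h_t,o_t)_{0\le t\le H},\ \varphi\big)+\frac\mu2\big(\|u\|^2+\|V\|^2\big),$$
where $J$ is any real-valued functional, $\mu\ge0$ is the weight decay, and $\|V\|^2=\sum_i\|V_i\|_F^2$.

This includes PEIRA, VICReg, SIGReg, contrastive losses over batches of independent clips, mutual information, inverse dynamics and multi-step rollouts with any predictor. The functional $J$ may even be designed with full knowledge of the world. Input reconstruction is excluded, as it is in a JEPA.

**Definition 3.2 (Imitable factor).** The factor is *imitable at horizon $H$* if some symmetric $K\succeq0$ satisfies
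$$\mathrm{Tr}(KC_j)=\rho_j\qquad\text{for } j=0,\dots,H. \tag{1}$$

Equivalently, $(\rho_1,\dots,\rho_H)$ is a convex combination of the autocorrelations of unit-variance linear filters $b^\top n_t$.

## 4 What latent objectives can learn

### 4.1 Characterizing the minimizers of every objective

We consider deterministic and noisy training. The noisy model is the Langevin dynamics $d\theta=-\nabla\mathcal E\,d\tau+\sqrt{2/\beta}\,dB$, whose equilibrium is the Gibbs law $\pi_\beta\propto e^{-\beta\mathcal E(\theta)}d\theta$. A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue.

**Theorem 4.1 (Every objective loses an imitable factor).** *Suppose that the factor is imitable at horizon $H$ and that $D\ge(w+1)L+2$. Let $\mathcal E$ be any latent objective of horizon $H$.*

1. *Every $\theta$ is joined to a blind parameter by a continuous path along which $\varphi$ and the law of the clip are constant and $\mathcal E$ does not increase.*
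2. *If $\mu>0$ and $\kappa<1$, every local minimizer of $\mathcal E$ is blind. If in addition $\mathcal E$ is $C^2$, every critical point that is not blind is a strict saddle.*
3. *For all $\mu\ge0$ and $\kappa\le1$, and every $\beta>0$ such that $e^{-\beta\mathcal E}$ is integrable,*
$$\mathbb E_{\theta\sim\pi_\beta}\,\mathrm{Sc}(\theta)\le\frac{w}{D-wL-1}.$$

Part 2 holds however small $\mu$ and $1-\kappa$ are. For a $C^2$ function with $\ell$-Lipschitz gradient, gradient descent with step below $1/\ell$ converges to a strict saddle only from a null set of initializations (Lee et al., 2019). For such objectives, its limit is therefore almost surely blind whenever it exists.

Part 3 needs neither weight decay nor a difference in amplitude. Its bound is independent of the objective, the later layers and the temperature. For comparison, when $\kappa=1$ an untrained Gaussian first layer has mean score $w/(DL+1)$. For large $D$, no objective improves on this by more than a factor of about $L$.

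**Sketch of proof.** The law of the clip depends on the first layer through one matrix, which is the sum of a term from the factor and a Gram matrix of distractor weights. Moving mass from the first term to the second leaves the law unchanged. It also multiplies the available volume of parameters by an amount exponential in $D$. The full proof is in Appendix A.1.

### 4.2 Characterizing the PEIRA minimizers

Take a scalar linear encoder $U=h$, so that $w=1$. Given lag weights $\gamma_0,\dots,\gamma_H$, the PEIRA objective reads, up to the normalization of the features,
$$\mathcal E_\gamma=-\frac12\,\frac{\Sigma_\gamma}{N+\lambda}+\frac\lambda2N+\frac\mu2\big(\|u\|^2+\|V\|^2\big),\qquad \Sigma_\gamma=\sum_j\gamma_j\,\mathbb E[h_jh_0],\quad N=\mathbb E[h_0^2].$$
Set $c=\sum_j\gamma_j\rho_j$. Let $c'$ be the largest eigenvalue of $A'=\frac12\sum_j\gamma_j(C_j+C_j^\top)$.

**Theorem 4.2 (PEIRA learns every other factor).** *If the factor is not imitable at horizon $H$, there are weights with $c>\max(c',0)$. For any such weights, let*
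$$0<\lambda<\sqrt c,\qquad 0\le\frac{\mu}{\kappa^2}<\min\Big\{\frac c\lambda-\lambda,\ \frac{c-c'}{\sqrt c}\Big\}.$$
*Then, for every $D$, the objective $\mathcal E_\gamma$ has exactly two local minimizers. They are global and have score $1$. All other critical points are strict saddles, and $\mathbb E_{\pi_\beta}\mathrm{Sc}\to1$ as $\beta\to\infty$.*

The proof is in Appendix A.2. Together, the two theorems show that PEIRA is complete for these worlds. If any latent objective retains the factor as $D$ grows, then a lag-weighted PEIRA of the same horizon does so too.

### 4.3 Locating the threshold

Define the *spectral abscissa* and the *numerical abscissa* of $G$ by
$$\alpha(G)=\max\{\mathrm{Re}\,z: z\in\mathrm{spec}\,G\},\qquad \omega(G)=\lambda_{\max}\Big(\frac{G+G^\top}2\Big).$$

**Proposition 4.3 (Thresholds).** *Consider a Markov world.*

1. *Suppose $\rho>\alpha(G)$. The factor is imitable at horizon $1$ if and only if $\rho\le\omega(G)$. One has $\alpha(G)=\omega(G)$ for normal $G$, and $\alpha(G)<\omega(G)$ for almost every $G$ when $L\ge2$.*
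2. *For the scrolling strip, the factor is imitable at horizon $H$ if $\rho^H\le\cos\frac{\pi}{\lfloor L/H\rfloor+1}$, and is not if $\rho^H>\cos\frac{\pi}{\lceil L/H\rceil+1}$. In particular, when $H$ divides $L$, it is imitable if and only if*
$$\rho^H\le\cos\frac{\pi H}{L+H}.$$

*In the non-imitable cases above, Theorem 4.2 applies with the single lag $H$.*

The proof is in Appendix A.3. A reversible distractor has symmetric $G$, so it cannot imitate a slower factor. This agrees with the equivalence found by Arbel et al. (2026). Part 1 shows that the absence of a gap is exceptional.

The gap can be large. A strip of length $16$ hides every factor with $\rho\le0.98$ from every one-step objective. A strip of length $64$ hides a factor with $\rho=e^{-1/64}$ from every objective of horizon at most $16$. In both cases $\alpha(G)=0$.

## 5 What a stop-gradient can learn

### 5.1 Causal PEIRA and its dynamics

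Let $(x_t)$ be any stationary process. Its transfer operator $Tf(x)=\mathbb E[f(x_1)\mid x_0=x]$ is a contraction of $L^2$. For a square-integrable encoder $U$ with values in $\mathbb R^k$, write $N=\mathbb E[U(x_0)U(x_0)^\top]$.

Arbel et al. (2026) prove that PEIRA's gradient flow converges using the Lyapunov function $\frac13\mathrm{Tr}(N+\lambda I)^3-\mathrm{Tr}\,\Sigma$, where $\Sigma$ is the cross-view moment matrix. We use this polynomial as a training loss and detach the future view:
$$\ell(U)=\tfrac16\mathrm{Tr}\,(N+\lambda I)^3-\mathbb E\big[U(x_0)^\top\mathrm{sg}\,U(x_1)\big]. \tag{2}$$
*Causal PEIRA* is the resulting flow in $L^2$,
$$\dot U_\tau=TU_\tau-(N_\tau+\lambda I)^2U_\tau . \tag{3}$$
For self-adjoint $T$, its equilibria consist, up to rotation, of eigenfunctions whose squared norm is $\sqrt c-\lambda$ at eigenvalue $c$. This is PEIRA's spectral filter. The next theorem needs no symmetry.

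**Theorem 5.1 (Global recovery without collapse).** *Let $\lambda>0$, and suppose that the spectrum of $T$ avoids the line $\mathrm{Re}\,z=\lambda^2$. Let $\Pi$ be the spectral projection for the part to the right of this line, and suppose that its range $E$ has dimension $d\le k$. If the components of $\Pi U_0$ span $E$, there are $C,\delta>0$ such that, for all $\tau\ge0$:*

1. *$\|U_\tau\|\le C$ and $\|(I-\Pi)U_\tau\|\le Ce^{-\delta\tau}$.*
2. *Every $f\in E$ has a linear probe $p\in\mathbb R^k$ with $\|p\|\le C\|f\|$ and $\|p^\top U_\tau-f\|\le Ce^{-\delta\tau}\|f\|$.*
3. *The $d$ largest eigenvalues of $N_\tau$ are at least $1/C$, and the others tend to $0$.*

The condition on $U_0$ holds almost surely if its components are independent Gaussian elements of $L^2$ with full support. As in PEIRA, $\lambda$ selects the dimension and $k$ only has to be large enough.

**Sketch of proof.** The solution is $e^{\tau(T-\lambda^2)}U_0$, followed by a contraction of feature space. The exponential removes everything outside $E$. An integral bound on the inverse of the contraction shows that nothing in $E$ is lost. The full proof is in Appendix B.1.

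### 5.2 Separating the stop-gradient from all objectives

To compare the two approaches on equal terms, we train a linear encoder $U=h$ on (2) in a Markov world, with the weight decay and noise of Section 4. This gives
$$\begin{aligned}du&=\big[\kappa^2\rho\,u-\kappa^2(N+\lambda I)^2u-\mu u\big]d\tau+\sqrt{2/\beta}\,dB,\\ dV_i&=\big[V_iG-(N+\lambda I)^2V_i-\mu V_i\big]d\tau+\sqrt{2/\beta}\,dB_i,\end{aligned}\tag{4}$$
where $N=\kappa^2uu^\top+\sum_iV_iV_i^\top$.

**Proposition 5.2 (Recovery under weight decay and noise).** *Let $\lambda>0$ satisfy $\alpha(G)<\lambda^2<\rho-\mu/\kappa^2$, and let $D$ be arbitrary. Without noise, $\mathrm{Sc}(\theta_\tau)\to1$ from every initialization that is not blind. With noise and $w\ge2$, the process (4) has a unique stationary law, whose mean score tends to $1$ as $\beta\to\infty$.*

The proof is in Appendix B.2.

**Corollary 5.3 (Separation).** *Fix a horizon $H$, a width $w\ge2$, and numbers $\rho\in(0,1)$, $\kappa\in(0,1]$, $0\le\mu<\kappa^2\rho$ and $\varepsilon>0$. There is a scrolling-strip world with the following properties.*

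- *Every latent objective of horizon $H$ has mean score at most $\varepsilon$ under each of its Gibbs laws. If $\mu>0$ and $\kappa<1$, all its local minimizers are blind.*
- *Causal PEIRA with $0<\lambda^2<\rho-\mu/\kappa^2$, trained on single transitions, has score tending to $1$. This holds without noise from almost every initialization, and at equilibrium as the noise vanishes.*

*For $H=1$, the same holds for large $D$ with any distractor such that $\max(\alpha(G),0)+\mu/\kappa^2<\rho\le\omega(G)$, taking $\lambda$ as in Proposition 5.2.*

*Proof.* Choose $m$ with $\rho^H\le\cos\frac\pi{m+1}$. Set $L=mH$ and take $D\ge(w+1)L+2+w/\varepsilon$. Apply Proposition 4.3, Theorem 4.1 and Proposition 5.2, noting that the shift has $\alpha(G)=0$. For the last claim use part 1 of Proposition 4.3. ∎

Ordinary self-distillation shows the same effect locally. Take $w=1$ and $\kappa=1$. With the ridge predictor $P=\mathbb E[h_1h_0]/(N+\lambda)$ and no symmetrization, the self-distillation dynamics of Arbel et al. (2026) become
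$$\dot u=P(\rho-P)u-\lambda u,\qquad \dot V_i=PV_i(G-PI)-\lambda V_i. \tag{5}$$

**Proposition 5.4 (No latent Lyapunov function).** *If $\rho>\max(\alpha(G),2\sqrt\lambda)$, then (5) has an asymptotically stable equilibrium of score $1$. Suppose also that the factor is imitable at horizon $H$ and $D\ge2L+2$. Then no continuous function of $\theta$ that depends only on the law of $(h_0,\dots,h_H)$ decreases strictly along all nonconstant trajectories.*

The proof is in Appendix B.3. In particular, the Lyapunov function of the symmetrized theory has no counterpart built from feature moments in these worlds.

### 5.3 Context windows and actions

An approximate form of the obstruction holds for non-Gaussian, controlled states. Consider a stationary Markov decision process with finitely many states $s_t$ and actions $a_t$, all of positive probability. Each action is drawn from a fixed law, independently of the past. Frame $t$ is $(s_t,a_{t-1},\xi_t)$, where $\xi_t$ is independent sensor noise, uniform on $[0,1]$. The input $x_t$ consists of the last $L$ frames.

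**Proposition 5.5 (Encoders with context).**

1. *Let $H\le L$. For every encoder $U$ there is an encoder $\tilde U$ that reads only actions and sensor noise, such that the laws of $\big((U(x_t))_{0\le t\le H},(a_t)_{0\le t<H}\big)$ and $\big((\tilde U(x_t))_{0\le t\le H},(a_t)_{0\le t<H}\big)$ are within $2H/(L+H)$ in total variation.*
2. *Suppose that all eigenvalues of the action-averaged transition matrix have real part above $\lambda^2$, and that $k$ is at least the number of states. Then, for every $L$, Theorem 5.1 applies with $E$ equal to the space of all functions of the current state.*

The proof is in Appendix B.4. By part 1, an objective that is Lipschitz in total variation gains only $O(H/L)$ from looking at the state. By part 2, causal PEIRA recovers the state from the same inputs, so linear action-conditioned predictors become exact in conditional mean.

## 6 Conclusions

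For the Gaussian worlds studied here, PEIRA learns every factor that a latent objective of the same horizon can learn. When the dynamics are irreversible, a one-step stop-gradient rule learns factors beyond that boundary. It can do so while keeping PEIRA's protection against collapse.

**Limitations.**

- The horizon is fixed before the world is chosen. A long enough horizon defeats any given strip, and Proposition 4.3 says how long.
- Theorem 4.1 assumes a Gaussian factor and distractor, a dense first layer that is narrow relative to $D$, and a factor no larger in amplitude than the distractor. It does not cover losses that reconstruct or mask the input.
- Without noise, and with $\mu=0$ or $\kappa=1$, gradient descent may stop at an informative point of the flat path in Theorem 4.1. Early stopping is not covered either.
- The analysis is at the population level, with isotropic training noise. We report no experiments.

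**Future work.** It would be useful to find exact thresholds for discrete factors and convolutional encoders, and to give finite-sample guarantees for causal PEIRA. Since the rule discards short-lived information whether or not it is useful, combining it with reward prediction is a natural next step.

## Appendix A. Proofs of the results on objectives

### A.1 Proof of Theorem 4.1

**Reduction to one matrix.** The clip $(h_0,\dots,h_H)$ is centered Gaussian and independent of $o$. Its law is determined by
$$R_j=\mathbb E[h_jh_0^\top]=\kappa^2\rho_j\,uu^\top+\sum_iV_iC_jV_i^\top,\qquad 0\le j\le H.$$
Let $\mathbf V\in\mathbb R^{wL\times D}$ be the matrix whose $i$-th column lists the rows of $V_i$ one after another. Fix $K$ as in (1), so that $\mathrm{Tr}\,K=1$, and define
$$\Xi=\mathbf V\mathbf V^\top+\kappa^2\,uu^\top\otimes K .$$
Write $\Xi_{ab}$ for its $L\times L$ blocks. By (1), $(R_j)_{ab}=\langle\Xi_{ab},C_j\rangle_F$ for $0\le j\le H$. Also $\mathrm{Tr}\,\Xi=\|V\|^2+\kappa^2\|u\|^2$. Hence
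$$\mathcal E(\theta)=\tilde J(\Xi,\varphi)+\tfrac\mu2(1-\kappa^2)\|u\|^2. \tag{6}$$
The function $\tilde J$ is measurable, since it equals $\mathcal E$ evaluated at $u=0$ and $\mathbf V=[\,\Xi^{1/2}\ \ 0\,]$.

**Parts 1 and 2.** We use spare directions of a matrix factorization, as in Bach et al. (2008). The kernel of $\mathbf V$ has dimension at least $D-wL\ge L$. Choose $O\in\mathbb R^{D\times L}$ with $O^\top O=I$ and $\mathbf VO=0$. For $\sigma\in[-1,1]$, keep $\varphi$ fixed and set
$$u(\sigma)=\sqrt{1-\sigma^2}\,u,\qquad \mathbf V(\sigma)=\mathbf V+\sigma\kappa\,(u\otimes K^{1/2})\,O^\top .$$
Then $\mathbf V(\sigma)\mathbf V(\sigma)^\top=\mathbf V\mathbf V^\top+\sigma^2\kappa^2uu^\top\otimes K$, so $\Xi$ is constant along the path. By (6),
$$\mathcal E(\theta(\sigma))=\mathcal E(\theta)-\tfrac\mu2(1-\kappa^2)\,\sigma^2\|u\|^2 .$$
Since $\theta(1)$ is blind, this proves part 1.

If $\mu>0$, $\kappa<1$ and $u\ne0$, the decrease is strict, so $\theta$ is not a local minimizer. If $\theta$ is also a critical point of a $C^2$ objective, the second derivative at $\sigma=0$ equals the Hessian form at $\theta'(0)$. It is negative, which proves part 2.

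**Bounding the score.** For almost every $\theta$ we have $\mathbf V\mathbf V^\top\succ0$. Then $\Xi$ and $R_0$ are positive definite, and $\mathrm{Sc}(\theta)=\kappa^2u^\top R_0^{-1}u$. Write $K=\sum_lk_lb_lb_l^\top$ with $(b_l)$ an orthonormal basis. For $y\in\mathbb R^w$,
$$y^\top R_0y=\sum_l(y\otimes b_l)^\top\Xi\,(y\otimes b_l),$$
and each term is nonnegative. Restricting the first maximum below to $z=y\otimes b_l$ therefore gives
$$(u\otimes b_l)^\top\Xi^{-1}(u\otimes b_l)=\max_z\big[2z^\top(u\otimes b_l)-z^\top\Xi z\big]\ge\max_y\big[2y^\top u-y^\top R_0y\big]=u^\top R_0^{-1}u .$$
Averaging with the weights $k_l$ yields
$$\mathrm{Sc}(\theta)\le Q:=\kappa^2\,\mathrm{Tr}\big(\Xi^{-1}(uu^\top\otimes K)\big). \tag{7}$$

**Part 3.** Put $\nu=(D-wL-1)/2\ge1$. The map $\mathbf V\mapsto\Gamma=\mathbf V\mathbf V^\top$ sends Lebesgue measure to a constant multiple of $(\det\Gamma)^\nu\,d\Gamma$ on positive definite matrices (Anderson, 2003, Lemma 13.3.1). For fixed $u$, passing from $\Gamma$ to $\Xi$ is a translation. By (6), under $\pi_\beta$ the conditional density of $u$ given $(\Xi,\varphi)$ is proportional to
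$$e^{-\zeta\|u\|^2}\det\big(\Xi-\kappa^2uu^\top\otimes K\big)^\nu,\qquad \zeta=\tfrac12\beta\mu(1-\kappa^2)\ge0,$$
on the set where this matrix is positive definite. This density does not involve $J$.

Write $u=re$ with $\|e\|=1$, and condition on $e$ as well. Let $\eta_l\ge0$ be the eigenvalues of $\kappa^2\,\Xi^{-1/2}(ee^\top\otimes K)\,\Xi^{-1/2}$. Then $Q=r^2\sum_l\eta_l$. The density of $r$ on $[0,(\max_l\eta_l)^{-1/2}]$ is proportional to $r^{w-1}\psi(r)$, where
$$\psi(r)=e^{-\zeta r^2}\prod_l(1-r^2\eta_l)^\nu .$$
The function $\psi$ vanishes at the right endpoint, and
$$-\frac{r\psi'(r)}{\psi(r)}=2\zeta r^2+2\nu\sum_l\frac{r^2\eta_l}{1-r^2\eta_l}\ge2\nu Q .$$
Integrating by parts,
$$w\int r^{w-1}\psi\,dr=-\int r^w\psi'\,dr\ge2\nu\int Q\,r^{w-1}\psi\,dr .$$
Thus $\mathbb E[Q\mid\Xi,\varphi,e]\le w/(2\nu)$. Taking expectations and using (7) proves part 3. ∎

### A.2 Proof of Theorem 4.2

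**Choice of weights.** The set $\{(\mathrm{Tr}\,KC_j)_{1\le j\le H}:K\succeq0,\ \mathrm{Tr}\,K=1\}$ is compact and convex, and it does not contain $(\rho_1,\dots,\rho_H)$. A strictly separating hyperplane gives $\gamma_1,\dots,\gamma_H$ with $c>c'$, because $\max_K\mathrm{Tr}(KA')=c'$. Increasing $\gamma_0$ shifts $c$ and $c'$ equally, so we can also arrange $c>0$.

**Critical points.** Use the coordinates $z=(\kappa u,V_1,\dots,V_D)$. Set $A=\mathrm{diag}(c,A',\dots,A')$ and $\Lambda=\mathrm{diag}(\kappa^{-2},I)$. Then $N=\|z\|^2$ and
$$\mathcal E_\gamma(z)=-\frac{z^\top Az}{2(N+\lambda)}+\frac\lambda2N+\frac\mu2z^\top\Lambda z .$$
At $z=0$, the first diagonal entry of the Hessian is $-c/\lambda+\lambda+\mu/\kappa^2<0$. So the origin is a strict saddle.

At a critical point $z\neq0$, the radial derivative vanishes:
$$\frac{\lambda\,z^\top Az}{(N+\lambda)^2}=\lambda N+\mu z^\top\Lambda z.$$
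Since $z^\top Az\le cN$, this gives $N+\lambda\le\sqrt c$.

On the sphere through $z$, the objective is a constant plus half the quadratic form of $\mu\Lambda-A/(N+\lambda)$. Hence $z$ is an eigenvector of this matrix. Because $\mu/\kappa^2<(c-c')/(N+\lambda)$, its smallest eigenvalue is simple, with eigenvector $e_1$. If $z$ is not a multiple of $e_1$, rotating it toward $e_1$ lowers the objective at second order, so $z$ is a strict saddle.

On the axis $\mathbb Re_1$, the radial equation is $(N+\lambda)^2=c\lambda/(\lambda+\mu/\kappa^2)$, which has exactly one positive solution $N$. This leaves two opposite critical points, both of score $1$. The objective is even and grows quadratically, so they are its global minimizers. The Gibbs laws concentrate on them as $\beta\to\infty$, and the score is bounded and continuous near them. ∎

### A.3 Proof of Proposition 4.3

**Part 1.** Let $G_s=(G+G^\top)/2$. As $K$ varies, $\mathrm{Tr}(KG)$ fills the interval $[\lambda_{\min}(G_s),\omega(G)]$. Let $v$ be a complex unit eigenvector of $G$ whose eigenvalue has real part $\alpha(G)$. Then $v^*G_sv=\alpha(G)$, so the interval contains $\alpha(G)$. This proves the criterion. For normal $G$, unitary diagonalization gives $\alpha(G)=\omega(G)$.

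If $\alpha(G)=\omega(G)$, then $v$ maximizes the Hermitian form of $G_s$. So $v$ is an eigenvector of $G_s$, and hence of $G^\top$. It follows that $\det(GG^\top-G^\top G)=0$. This polynomial does not vanish at a weighted shift with distinct positive weights, so its zero set has measure zero.

**Part 2, necessity.** On the unit sphere of $\mathbb R^m$, the form $\sum_iy_iy_{i+1}$ has maximum $\cos\frac\pi{m+1}$. This is the classical numerical radius of the shift (see Haagerup and de la Harpe, 1992). Grouping coordinates by their residue modulo $H$ splits $G^H$ into shifts of size at most $\lceil L/H\rceil$. Hence $\omega(G^H)\le\cos\frac{\pi}{\lceil L/H\rceil+1}$. Above this value, (1) fails at $j=H$, and the single lag $H$ gives $c>c'$.

**Part 2, sufficiency.** Let $m=\lfloor L/H\rfloor$ and suppose $\rho^H\le\cos\frac\pi{m+1}$. Then $m\ge2$, and by continuity some unit $y\in\mathbb R^m$ has $\sum_iy_iy_{i+1}=\rho^H$. Let $g$ be the unit vector proportional to $(1,\rho,\dots,\rho^{H-1})$. Its autocorrelation is
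$$\chi(j)=\sum_lg_lg_{l+j}=\frac{\rho^j-\rho^{2H-j}}{1-\rho^{2H}},\qquad 0\le j\le H.$$
Let $b=y\otimes g$, padded with zeros to length $L$. Two coordinates at distance $j\le H$ lie in the same block or in adjacent blocks. Therefore
$$b^\top G^jb=\chi(j)+\rho^H\chi(H-j)=\frac{\rho^j-\rho^{2H-j}+\rho^{2H-j}-\rho^{2H+j}}{1-\rho^{2H}}=\rho^j .$$
Thus $K=bb^\top$ satisfies (1). ∎

## Appendix B. Proofs of the results on stop-gradient dynamics

### B.1 Proof of Theorem 5.1

Identify $U$ with the operator $\Phi:\mathbb R^k\to L^2$ given by $\Phi p=p^\top U$, so that $N=\Phi^*\Phi$. Put $T'=T-\lambda^2I$ and $M=N(N+2\lambda I)\succeq0$. Equation (3) becomes
$$\dot\Phi=T'\Phi-\Phi M .$$
The letter $C$ denotes constants independent of $\tau$ and $f$. Since $T$ is bounded, the spectral hypothesis gives $\delta>0$ such that
$$\|e^{\tau T'}(I-\Pi)\|+\|e^{-\tau T'}\Pi\|\le Ce^{-\delta\tau},\qquad\tau\ge0. \tag{8}$$

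**Boundedness.** The vector field is polynomial, so solutions exist locally. Using $\|T\|\le1$ and $\mathrm{Tr}\,N^3\ge(\mathrm{Tr}\,N)^3/k^2$,
$$\tfrac{d}{d\tau}\mathrm{Tr}\,N\le2\,\mathrm{Tr}\,N-2(\mathrm{Tr}\,N)^3/k^2 .$$
Hence $\mathrm{Tr}\,N_\tau\le\bar n:=\max(\mathrm{Tr}\,N_0,k)$, and the solution is global.

**Decay outside $E$.** Let $Z_\tau$ be the invertible $k\times k$ matrix solving $\dot Z=-ZM_\tau$ with $Z_0=I$. By uniqueness for linear equations,
$$\Phi_\tau=e^{\tau T'}\Phi_0Z_\tau. \tag{9}$$
Since $\frac d{d\tau}ZZ^\top=-2ZMZ^\top\preceq0$, we have $\|Z_\tau\|_{op}\le1$. Part 1 follows from (8) and (9).

**No loss inside $E$.** The map $\Pi\Phi_0:\mathbb R^k\to E$ is onto, so it has a linear right inverse $Y$. Fix $f\in E$ and $\tau\ge0$, and define
$$v=Ye^{-\tau T'}f,\qquad p_\sigma=Z_\sigma^{-1}v\quad(0\le\sigma\le\tau).$$
By (8), $\|v\|\le C\|f\|$. By (9),
$$\Phi_\sigma p_\sigma=e^{-(\tau-\sigma)T'}f+e^{\sigma T'}(I-\Pi)\Phi_0v. \tag{10}$$
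At $\sigma=\tau$, this gives $\Pi\Phi_\tau p_\tau=f$ and $\|\Phi_\tau p_\tau-f\|\le Ce^{-\delta\tau}\|f\|$.

It remains to bound $p_\tau$. We have $\dot p_\sigma=M_\sigma p_\sigma$ and $M_\sigma\preceq(\bar n+2\lambda)N_\sigma$. With (8) and (10), this yields
$$\tfrac d{d\sigma}\|p_\sigma\|^2\le2(\bar n+2\lambda)\|\Phi_\sigma p_\sigma\|^2\le C\big(e^{-2\delta(\tau-\sigma)}+e^{-2\delta\sigma}\big)\|f\|^2 .$$
Integrating from $p_0=v$ gives $\|p_\tau\|\le C\|f\|$, which proves part 2.

**Rank.** We have shown that $\Pi\Phi_\tau$ has a right inverse on $E$ of norm at most $C$. So the $d$-th singular value of $\Phi_\tau$ is at least $1/(C\|\Pi\|)$. Since $\Pi\Phi_\tau$ has rank $d$, the later singular values are at most $\|(I-\Pi)\Phi_\tau\|$. This proves part 3. ∎

### B.2 Proof of Proposition 5.2

Set $\rho'=\rho-\mu/\kappa^2$, $y=\kappa^2\|u\|^2$ and $y_*=\sqrt{\rho'}-\lambda>0$. For $u\ne0$, let $\hat u=u/\|u\|$. The estimator $\hat u^\top h_0/\sqrt y$ of $s_0$ shows that
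$$1-\mathrm{Sc}(\theta)\le\|V\|^2/y .$$
It therefore suffices to show that $V\to0$ and $y\to y_*$. Let $\mathcal D$ denote differentiation along the drift of (4).

**Three drift estimates.** First, since $\mathrm{Tr}\,N\ge\kappa^2\|\theta\|^2$,
$$\tfrac12\mathcal D\|\theta\|^2\le\|\theta\|^2-\mathrm{Tr}\,N^3\le\|\theta\|^2-\kappa^6\|\theta\|^6/w^2. \tag{11}$$

Second, all eigenvalues of $G'=G-\lambda^2I$ have negative real part. So some $X\succ0$ solves $G'X+XG'^\top=-I$. Let $F=\sum_i\mathrm{Tr}(V_iXV_i^\top)$. With $M=N(N+2\lambda I)\succeq0$,
$$\mathcal DF=-\|V\|^2-2\sum_i\mathrm{Tr}\big((M+\mu I)V_iXV_i^\top\big)\le-\|V\|^2. \tag{12}$$

Third, expanding $(N+\lambda I)\hat u=(y+\lambda)\hat u+\sum_iV_iV_i^\top\hat u$ gives
$$\mathcal D\|u\|^2=2y\,\Theta,\qquad\Theta=\rho'-(y+\lambda)^2-e,\qquad 0\le e\le2(y+\lambda)\|V\|^2+\|V\|^4. \tag{13}$$

**Without noise.** The trajectory is bounded by (11), and $V\to0$ by (12). Hence $e\to0$. If $u_0\ne0$, then $y$ stays positive and satisfies $\dot y=2\kappa^2y\,(\rho'-(y+\lambda)^2-e)$. Fix $\epsilon\in(0,y_*)$. At large times, the bracket is bounded below by a positive constant on $y\le y_*-\epsilon$, and above by a negative constant on $y\ge y_*+\epsilon$. Thus $y\to y_*$.

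**With noise.** The drift is polynomial, the noise is nondegenerate, and (11) makes every even power of $\|\theta\|$ a Lyapunov function. By the standard recurrence criterion (Khasminskii, 2012, Chapters 3 and 4), there is a unique stationary law. It has a density, and each of its moments is bounded uniformly in $\beta\ge1$. Under this law, Itô's formula gives $\mathbb E[\mathcal Df+\beta^{-1}\Delta f]=0$ for every smooth $f$ whose derivatives grow polynomially.

Taking $f=F$ gives $\mathbb E\|V\|^2\le2wD\,\mathrm{Tr}X/\beta\to0$. With the moment bounds, it follows that $\mathbb Ee\to0$.

Taking $f=\|u\|^2$ gives $\mathbb E[y\Theta]=-w/\beta$.

Now take $f=\log(\|u\|^2+\epsilon)$, which is subharmonic because $w\ge2$. This gives $\mathbb E\big[\Theta\,\|u\|^2/(\|u\|^2+\epsilon)\big]\le0$. Since $u\ne0$ almost surely, letting $\epsilon\to0$ gives $\mathbb E\Theta\le0$.

The last two relations imply $\mathbb E[(y_*-y)\Theta]\le w/\beta$. Because $\rho'-(y+\lambda)^2=(y_*-y)(y_*+y+2\lambda)$, we conclude that
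$$2\lambda\,\mathbb E(y_*-y)^2\le w/\beta+y_*\,\mathbb Ee\longrightarrow0 .$$
So the score tends to $1$ in probability. It is bounded, so its mean tends to $1$ as well. ∎

### B.3 Proof of Proposition 5.4

Let $u_*=\frac12\big(\rho+\sqrt{\rho^2-4\lambda}\big)>\sqrt\lambda$, so that $u_*^2+\lambda=\rho u_*$. At $\theta_*=(u_*,0)$ we have $P=u_*$ and $P(\rho-P)=\lambda$. Thus $\theta_*$ is an equilibrium, and its score is $1$.

Since $P$ is even in $V$, the Jacobian at $\theta_*$ is block diagonal. On each $V_i$ it acts as $V_i\mapsto u_*V_i(G-\rho I)$, whose eigenvalues have negative real part. On the axis $V=0$,
$$\dot u=\lambda u\Big[\Big(\frac{\rho u}{u^2+\lambda}\Big)^2-1\Big],$$
and $u/(u^2+\lambda)$ has negative derivative at $u_*>\sqrt\lambda$. Hence $\theta_*$ is asymptotically stable.

A continuous function that decreases strictly along nonconstant trajectories must have a strict local minimum at $\theta_*$. By part 1 of Theorem 4.1, there are other points arbitrarily close to $\theta_*$ with the same clip law. So no function of that law has such a minimum. ∎

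### B.4 Proof of Proposition 5.5

**Part 1.** The construction is a quantitative form of the Rokhlin tower argument. It picks a common reference time by min-hashing (Broder, 1997; Schleimer et al., 2003).

Split the binary digits of each $\xi_j$ into two independent uniform variables, a *key* and a *seed*. Use the seed at time $j$ to generate a fictitious stationary history of frames up to time $j$, together with fresh transition and sensor noise for all later times. Continue this history with the real actions $a_j,a_{j+1},\dots$, and call its windows $\tilde x^{\,j}_t$.

The process $(\tilde x^{\,j}_t,a_t)_{t\ge j}$ has the same law as $(x_t,a_t)_{t\ge j}$, and it is independent of all the keys. For $t-L<j\le t$, the window $\tilde x^{\,j}_t$ can be computed from the actions and sensor noise in $x_t$.

Let $j(t)$ be the position of the smallest key in $x_t$, and define $\tilde U(x_t)=U(\tilde x^{\,j(t)}_t)$. This is the same function of the window at every time. The windows $x_0,\dots,x_H$ cover $L+H$ positions and have $L-H$ positions in common. With probability $(L-H)/(L+H)$, the smallest of all their keys is at a common position, and then $j(0)=\dots=j(H)\le0$. Conditionally on any such configuration of keys, the clip of $\tilde U$ and the actions has exactly the law of the clip of $U$ and the actions. The remaining probability is $2H/(L+H)$.

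**Part 2.** Let $E_0$ be the space of functions of the current state. It is invariant under $T$, which acts on it as the averaged transition matrix and is therefore invertible there. The window process is Markov, and the law of $x_L$ given $x_0$ depends only on $s_0$. So $T^L$ maps $L^2$ onto $E_0$.

It follows that $L^2=E_0\oplus\ker T^L$, with both summands closed and invariant. The spectrum of $T$ on the first lies to the right of the line $\mathrm{Re}\,z=\lambda^2$, and $T$ is nilpotent on the second. Hence the spectral hypothesis of Theorem 5.1 holds with $E=E_0$. ∎
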